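# On the cost of matrix-free cubic regularization: $O(n^{5/3})$ amortized operations per iteration in exact arithmetic when derivatives cost $O(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianconcini, Liuzzi, Morini and Sciandrone showed that Adaptive Regularization with Cubics (ARC) keeps its $O(\epsilon^{-3/2})$ iteration bound when the model is minimized by a matrix-free method with early stopping. We give a deterministic variant that keeps this bound and also controls the total work. Let $f$ be bounded below with Lipschitz Hessian, and let a function value, a gradient or an exact Hessian-vector product cost at most $T$ operations, where $n\le T\le n^2$. The variant finds a point with gradient norm at most $\epsilon$ in $O(nT+nT^{2/3}\epsilon^{-3/2})$ operations of exact real arithmetic. No bound on the norm of the Hessian is needed. For $T=O(n)$ the count is $O(n^2+n^{5/3}\epsilon^{-3/2})$, whereas the known bounds for Newton-CG and lazy Hessian methods under these assumptions are at least of order $n^2\epsilon^{-3/2}$. We make no claim about finite precision.

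**Keywords** Unconstrained optimization, cubic regularization, arithmetic complexity, matrix-free subproblem solvers, block Krylov methods.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is possibly nonconvex and has a Lipschitz Hessian. Cubic regularization reduces the gradient norm below $\epsilon$ in $O(\epsilon^{-3/2})$ iterations [5, 14], and this order cannot be improved in high dimension [4]. Bianconcini, Liuzzi, Morini and Sciandrone [2, Proposition 4.1] proved that the bound survives when the model is minimized by a matrix-free descent method, stopped as soon as the true objective ceases to improve. Inadequate steps are repaired by an auxiliary procedure, which is shown to be finite. The total work is not bounded.

Later research has addressed this work. Suppose that a value, a gradient or a Hessian-vector product costs $T\ge n$ operations. Three kinds of estimates are available.

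Newton-CG methods [7, 17] use up to $n$ products per iteration if the Hessian is badly conditioned. This gives $O(nT\epsilon^{-3/2})$ operations.

If the gradient is Lipschitz with constant $\mathcal K$, restarted acceleration needs $O(\mathcal K^{1/2}\epsilon^{-7/4})$ gradients [12]. This rate is optimal for first-order methods in high dimension [21].

Lazy methods [9] reuse one Hessian for many steps. They need only $O(n+n^{1/3}\epsilon^{-3/2})$ gradients [6]; see also [1, 13], and [20] for a matching lower bound. However, each of their steps solves a subproblem with an explicit $n\times n$ matrix. For $T\le n^2$, the resulting operation count is at least of order $n^{5/3}T^{1/3}\epsilon^{-3/2}$, as we recall in Section 6.

Hence, for linear-cost derivatives, each of these estimates that is free of $\mathcal K$ charges at least $n^2$ operations per unit of $\epsilon^{-3/2}$. We show that this can be lowered. For $n\le T\le n^2$, in exact real arithmetic and with the constants of the problem fixed, our variant of ARC takes $O(\epsilon^{-3/2})$ iterations and

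$$O\big(nT+nT^{2/3}\epsilon^{-3/2}\big)\tag{1.2}$$

operations in total. The coefficient of $\epsilon^{-3/2}$ improves on the Newton-CG and lazy estimates by a factor of at least $(n^2/T)^{1/3}$. For $T=O(n)$ it is $n^{5/3}$, and to our knowledge this is the first subquadratic coefficient obtained without assumptions on the structure or the norm of the Hessian. The algorithm is deterministic, does not use the Lipschitz constant, and retains the early stopping of [2].

The method uses a shifted old Hessian as a preconditioner, and inverts it without forming it. Preconditioning by an old Hessian, and stepping along its directions of negative curvature, appear in [1]. The representation of an inverse through a sparse block projection and a block Hankel matrix is due to Eberly, Giesbrecht, Giorgi, Storjohann and Villard [10, 11], who use a random diagonal scaling. Related compressed representations of Krylov bases are studied in [15]. We contribute an explicit deterministic scaling, which also detects negative curvature, and a step computation that needs few preconditioner solves. Their combination within ARC gives (1.2) without logarithmic factors in $n$ or $\epsilon$.

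Section 2 recalls ARC and fixes the cost model. Section 3 constructs the preconditioner, and Section 4 uses it to compute a step. Section 5 presents the algorithm and its complexity. Section 6 compares the bounds and states their limitations.

**Notations.** We write $g(x)$ and $H(x)$ for the gradient and the Hessian of $f$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ the Frobenius norm. Blocks separated by semicolons are stacked vertically. Logarithms are in base 2.

## 2. Adaptive cubic regularization and its cost

At the iterate $x_k$, ARC computes a step $p_k$ that reduces the model

$$m_k(p)=f(x_k)+g(x_k)^Tp+\tfrac12p^TH(x_k)p+\tfrac13\sigma_k\|p\|^3.\tag{2.1}$$

The ratio

$$\rho_k(p)=\frac{f(x_k)-f(x_k+p)}{f(x_k)-m_k(p)}\tag{2.2}$$

at $p=p_k$ decides whether the step is accepted and how $\sigma_k$ is updated. We use the exact Hessian in (2.1), as in the experiments of [2]. Approximate Hessians are discussed after Corollary 5.2.

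We make the following assumptions.

- **(A1)** $f\in C^2(\mathbb R^n)$ and $\Delta=f(x_0)-\inf f<\infty$.
- **(A2)** $\|H(x)-H(x_k)\|\le L\|x-x_k\|$ for all $x\in[x_k,x_k+p_k]$ and all $k$.

Assumption (A2) is hypothesis (iii) of [2, Proposition 4.1], and it holds whenever $H$ is $L$-Lipschitz. We do not need the Lipschitz continuity of $g$ assumed there. By Taylor's formula, (A2) gives

$$f(x_k+p_k)\le m_k(p_k)\quad\text{if }\sigma_k\ge L/2,\tag{2.3}$$

$$\|g(x_k+p_k)-g(x_k)-H(x_k)p_k\|\le \tfrac L2\|p_k\|^2.\tag{2.4}$$

An *evaluation* is the computation of $f(x)$, $g(x)$ or $H(x)v$ for given $x$ and $v$. An *operation* is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. Exact arithmetic is also what underlies the bound of $n$ products per iteration for Newton-CG. Storage is measured in real numbers and excludes the workspace of an evaluation.

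## 3. A matrix-free preconditioner

Let $B$ be a symmetric matrix available only through products, and let $\mu>0$. We want either a direction of curvature at most $-\mu$, or a cheap way to solve many systems with $B+3\mu I$.

### A Krylov basis without breakdown

Partition $\mathbb R^{Ms}$ into $s$ blocks of size $M$. Given a symmetric matrix $A$ of order $Ms$ and $\nu\in(0,1]$, define

$$\Lambda=16/\nu,\qquad \tau=\Lambda^{-(s+3)},$$

$$W=\operatorname{diag}(\tau I,\tau^2I,\dots,\tau^sI),\qquad E=(\Lambda I;\Lambda^2I;\dots;\Lambda^sI),\qquad V=WE,$$

$$K_j=[\,V,\ (WA)V,\ \dots,\ (WA)^{j-1}V\,].\tag{3.1}$$

Here $I$ has order $M$. A product with $W$, $V$ or $V^T$ costs $O(Ms)$ operations. The next lemma is an explicit real counterpart of the generic nonsingularity result in [11].

**Lemma 3.1.** *Let $\|A\|\le1$ and $1\le j\le s$. If $j>1$, suppose that $v^TAv\ge\nu\|v\|^2$ for all $v\in\operatorname{range}K_{j-1}$. Then $K_j$ has full column rank.*

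*Proof.* Call a subspace an *$i$-graph of slope $c$* if it equals $\{(x;Xx):x\in\mathbb R^{iM}\}$ for some $X$ with $\|X\|\le c$. We prove by induction that $\operatorname{range}K_i$ is an $i$-graph of slope $1/\Lambda$ for $i\le j$. For $i=1$ this holds because the blocks of $V$ are $(\tau\Lambda)^lI$ and $2\tau\Lambda\le1/\Lambda$.

Let $i<j$ and $\operatorname{range}K_i=\operatorname{range}\Gamma$, where $\Gamma=(I;X)$ and $\|X\|\le\nu/16$. Write $A\Gamma=(C;C')$ with $C$ square. Then $\|C'\|\le2$, and

$$x^TCx=(\Gamma x)^TA\Gamma x-(Xx)^TC'x\ge\tfrac\nu2\|x\|^2 .$$

Hence $\operatorname{range}AK_i$ is the graph of $F=C'C^{-1}$, and $\|F\|\le4/\nu=\Lambda/4$.

Split $E=(E';E'')$ after its first $i$ blocks, and put $Z=E''-FE'$. Then

$$\operatorname{range}[E,AK_i]=\{(x;\,Fx+Zy):x\in\mathbb R^{iM},\ y\in\mathbb R^M\}.$$

Since $\|E'\|\le2\Lambda^i$, we have $\|FE'\|\le\Lambda^{i+1}/2$, and therefore $\|Z\|\le3\Lambda^s$. Let $F_1$ and $Z_1$ be the first block rows of $F$ and $Z$. The matrix $Z_1=\Lambda^{i+1}I-F_1E'$ is invertible, with $\|Z_1^{-1}\|\le1$.

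Thus the first $i+1$ blocks $w=(x;F_1x+Z_1y)$ can be prescribed freely. They determine $y$, with $\|y\|\le(1+\Lambda)\|w\|$. It follows that

$$\|Fx+Zy\|\le\big(\Lambda+3\Lambda^s(1+\Lambda)\big)\|w\|\le\Lambda^{s+2}\|w\|.$$

So $\operatorname{range}[E,AK_i]$ is an $(i+1)$-graph of slope $\Lambda^{s+2}$. Multiplication by $W$ maps it to an $(i+1)$-graph of slope $\tau\Lambda^{s+2}=1/\Lambda$. Since $K_{i+1}=W[E,AK_i]$, the induction is complete. □

With blocks of size one, the lemma yields a deterministic test for definiteness.

**Lemma 3.2.** *Let $A$ be symmetric of order $n$, with $\|A\|\le1$, and let $\theta\in(0,1]$. With at most $n$ products, $O(n^2)$ other operations and $O(n)$ storage, one can either find $v\ne0$ with $v^TAv\le\theta\|v\|^2$, or conclude that $A\succ0$.*

*Proof.* Use (3.1) with $M=1$, $s=n$ and $\nu=\theta^n$. Set $u_0=V$. For $j=0,\dots,n-1$, compute $\xi_j=u_j^TAu_j$ and return $u_j$ if $\xi_j\le\theta\|u_j\|^2$. Otherwise set

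$$u_{j+1}=WAu_j-\frac{(Au_j)^TW(Au_j)}{\xi_j}\,u_j-\frac{\xi_j}{\xi_{j-1}}\,u_{j-1},$$

omitting the last term for $j=0$. This is the Lanczos recurrence for $WA$, which is self-adjoint for the form $u^TAv$. The vectors $u_j$ are therefore $A$-conjugate. Each $u_j$ is a monic polynomial of degree $j$ in $WA$, applied to $V$.

Suppose that $u_0,\dots,u_{j-1}$ were not returned. Normalize them, and write the matrix they form as $QR$, where $Q$ has orthonormal columns. The matrix $R^T(Q^TAQ)R$ is diagonal with entries larger than $\theta$, and $|\det R|\le1$ by Hadamard's inequality. Thus $Q^TAQ\succ0$ and $\det(Q^TAQ)\ge\theta^j$. Its eigenvalues are at most one, so each of them is at least $\theta^j\ge\nu$.

If $j<n$, Lemma 3.1 shows that $K_{j+1}$ has full rank, so $u_j\neq0$. If $j=n$, then $Q$ is square and $A\succ0$. □

### Block Hankel systems

The next result combines two classical tools: the Christoffel–Darboux formula for matrix polynomials [8], and the recursive scheme behind fast Toeplitz solvers [3]. We give the proof because we need the precise operation count.

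**Lemma 3.3.** *Let $s$ be a power of two, let $S_0,\dots,S_{2s-1}$ be symmetric of order $M$, and suppose that $G=(S_{i+j})_{0\le i,j<s}$ is positive definite. After a preprocessing of*

$$O\big(M^3s+M^{2.81}s\log(2s)+M^2s\log^2(2s)\big)\tag{3.2}$$

*operations, each product with $G^{-1}$ costs $O(M^2s+Ms\log(2s))$ operations. The storage is $O(M^2s)$.*

*Proof.* For a polynomial $\Pi(z)=\sum_i\Pi^{(i)}z^i$ with $M\times M$ coefficients, put

$$c_l(\Pi)=\sum_iS_{l+i}\Pi^{(i)},\qquad \langle\Pi,\tilde\Pi\rangle=\sum_l(\Pi^{(l)})^Tc_l(\tilde\Pi).$$

Starting from $\Pi_{-1}=0$ and $\Pi_0=I$, define for $0\le j<s$

$$\Pi_{j+1}=z\Pi_j-\Pi_j\Phi_j-\Pi_{j-1}\Psi_j,\tag{3.3}$$

where

$$D_j=c_j(\Pi_j),\qquad\Psi_j=D_{j-1}^{-1}D_j\ \ (\Psi_0=0),\qquad\Phi_j=D_j^{-1}\big(c_{j+1}(\Pi_j)-c_j(\Pi_{j-1})\Psi_j\big).$$

Since $c_l(z\Pi)=c_{l+1}(\Pi)$, induction shows that $\Pi_j$ is monic of degree $j$ and that $c_l(\Pi_j)=0$ for $l<j$. In particular $D_j=\langle\Pi_j,\Pi_j\rangle\succ0$ for $j<s$, so the recurrence is well defined. Pairing (3.3) with $\Pi_j$ shows that $D_j\Phi_j=\langle\Pi_j,z\Pi_j\rangle$ is symmetric.

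*Applying the inverse.* The coefficients of $\Pi_0,\dots,\Pi_{s-1}$ form a unit block triangular matrix that reduces $G$ by congruence to $\operatorname{diag}(D_j)$. Hence the blocks $\Omega_{ij}$ of $G^{-1}$ satisfy

$$\sum_{i,j}\Omega_{ij}z^iw^j=\sum_{j<s}\Pi_j(z)D_j^{-1}\Pi_j(w)^T.$$

Multiply by $z-w$ and use (3.3). The terms containing $\Phi_j$ cancel by symmetry, and the others telescope. With $X=\Pi_s$ and $Y=\Pi_{s-1}D_{s-1}^{-1}$, we obtain

$$(z-w)\sum_{i,j}\Omega_{ij}z^iw^j=X(z)Y(w)^T-Y(z)X(w)^T.$$

Let $X_i$ and $Y_i$ be the coefficients of $X$ and $Y$, taken as zero out of range. Comparing coefficients gives

$$\Omega_{ij}=\sum_{l=0}^{j}\big(X_{i+1+l}Y_{j-l}^T-Y_{i+1+l}X_{j-l}^T\big).$$

Therefore

$$(G^{-1}y)_i=\sum_l\big(X_{i+1+l}\,a_l-Y_{i+1+l}\,b_l\big),\qquad a_l=\sum_{j\ge l}Y_{j-l}^Ty_j,\qquad b_l=\sum_{j\ge l}X_{j-l}^Ty_j.$$

Up to reversal of indices, these are four block convolutions of length $O(s)$. We evaluate them by the fast Fourier transform; the required roots of unity are obtained by square roots. The transforms of the matrix sequences are computed once. A product with $G^{-1}$ then takes $O(M)$ scalar transforms and $O(s)$ matrix-vector products of order $M$, as claimed.

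*Computing $X$ and $Y$.* Write (3.3) as

$$(\Pi_{j+1},\Pi_j)=(\Pi_j,\Pi_{j-1})\,\Theta_j,\qquad \Theta_j=\begin{pmatrix}zI-\Phi_j&I\\-\Psi_j&0\end{pmatrix},$$

and let $h_l^{j}=(c_l(\Pi_j),c_l(\Pi_{j-1}))$. For $d$ a power of two, we compute $\Theta_j\cdots\Theta_{j+d-1}$ from the data $h_l^j$, $\max\{0,j-1\}\le l\le j+2d-1$.

For $d=1$ the defining formulas do this in $O(M^3)$ operations. For $d=2e$, first compute recursively $\Theta_j\cdots\Theta_{j+e-1}=\sum_{i=0}^e\Theta^{(i)}z^i$. Next form

$$h_l^{j+e}=\sum_{i=0}^eh^j_{l+i}\Theta^{(i)},\qquad j+e-1\le l\le j+3e-1,$$

which uses only the given data. Compute the remaining $e$ factors recursively, and multiply the two results.

Besides the recursive calls, this takes two block convolutions of length $O(d)$. With Strassen's multiplication [19] they cost $O(M^2d\log d+M^{2.81}d)$. Start from $j=0$, $d=s$ and $h_l^0=(S_l,0)$. Summing over the $\log s$ levels and the $s$ leaves gives (3.2). The storage decreases geometrically with the depth of the recursion, so it is $O(M^2s)$. Finally, $D_{s-1}$ and $Y$ are obtained in $O(M^3s)$ operations. □

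### The preconditioner

**Proposition 3.4.** *Let $B$ be symmetric of order $n$, let $\mu>0$, and let $1\le M\le n$ be an integer. With at most $6n$ products with $B$ and $O(n^2+nM^2)$ other operations, a deterministic procedure reaches one of two outcomes.*

- *(a) It returns $v\neq0$ with $v^TBv\le-\mu\|v\|^2$.*
- *(b) It establishes that $P=B+3\mu I\succ\mu I$. Thereafter $P^{-1}r$ can be computed, for any $r$, with at most $4n/M$ products with $B$ and $O(n^2/M+nM)$ other operations.*

*The storage is $O(nM)$ throughout.*

*Proof.* Compute $\beta=\|B\|_F+3\mu$ with $n$ products, and put $\theta=\mu/\beta$. Apply Lemma 3.2 to $(B+2\mu I)/\beta$. If a vector is returned, we have outcome (a). Otherwise $P\succ\mu I$.

In the latter case, let $s$ be the least power of two with $Ms\ge n$, so that $Ms<2n$. Extend $B$ by a zero block to order $Ms$, and extend right-hand sides by zeros. This does not affect the solutions. The matrix $A=(B+3\mu I)/\beta$ satisfies $\theta I\preceq A\preceq I$. By Lemma 3.1 with $\nu=\theta$, the square matrix $K=K_s$ is nonsingular.

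Since $(WA)^TA=A(WA)$, the positive definite matrix $G=K^TAK$ is block Hankel, with symmetric blocks $S_l=V^TA(WA)^lV$. Working one column of $V$ at a time, we compute $S_0,\dots,S_{2s-1}$ with $2Ms<4n$ products and $O(n^2)$ other operations.

We then run the preprocessing of Lemma 3.3. Its cost is

$$O\big(n\,(M^2+M^{1.81}\log(4n)+M\log^2(4n))\big).$$

The expression in the inner parentheses is $O(M^2)$ if $M\ge\log^6(4n)$, and $O(n)$ otherwise.

Finally, $A^{-1}=KG^{-1}K^T$. The blocks of $K^Tr$ are $V^T(AW)^ir$, and $Ky=\sum_i(WA)^iVy_i$ is evaluated by Horner's rule. Each of these takes $s-1$ products and $O(ns)$ other operations. The product with $G^{-1}$ costs $O(nM+n\log(2s))=O(nM+ns)$. As $s<2n/M$, this proves (b). □

## 4. Computing the step by an iterative method

Fix an integer $1\le M\le n$ and put $\ell=1+\lfloor M^{1/3}\rfloor$. Then $\ell\ge2$ and $M^{1/3}\le\ell\le2M^{1/3}$. For a number $\hat\sigma\ge\sigma_k$, define

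$$R=\sqrt{\frac{\epsilon}{4\hat\sigma}},\qquad\lambda=\hat\sigma R,\qquad\mu=\ell^2\lambda,\qquad\delta=\frac{\lambda R^2}6=\frac{\epsilon R}{24}.\tag{4.1}$$

In place of the model decrease test of [2], we use

$$f(x_k)-m_k(p)\ge\frac{\epsilon}{24}\max\{R,\|p\|\}.\tag{4.2}$$

This test controls both the number of accepted steps and their total length. The latter determines how often the preconditioner must be rebuilt.

Write $g=g(x_k)$, $\bar H=H(x_k)+\lambda I$ and $q(p)=g^Tp+\frac12p^T\bar Hp$. The procedure below applies truncated conjugate gradients [18] to this shifted quadratic, as in [7]. It ends with residual smoothing [22] and one correction by the preconditioner.

---

**Algorithm 4.1: Computation of a safeguarded step**

Given the outcome of Proposition 3.4 for a matrix $B$ and the value $\mu$ in (4.1).

**a.** In outcome (a), return $p=\pm Rv/\|v\|$, with the sign chosen so that $g^Tp\le0$.

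**b.** In outcome (b), set $y_0=0$ and $r_0=g$. For $j=0,\dots,3\ell-1$:

- **b.1** If $r_j=0$, return $y_j$. Otherwise set $z_j=P^{-1}r_j$, $t_j=r_j^Tz_j$ and $d_j=-z_j+(t_j/t_{j-1})d_{j-1}$, with $d_0=-z_0$.
- **b.2** If $d_j^T\bar Hd_j>0$, set $\alpha_j=t_j/d_j^T\bar Hd_j$. If $d_j^T\bar Hd_j\le0$ or $\|y_j+\alpha_jd_j\|\ge R$, return the point $y_j+\alpha d_j$, $\alpha>0$, of norm $R$.
- **b.3** Set $y_{j+1}=y_j+\alpha_jd_j$ and $r_{j+1}=r_j+\alpha_j\bar Hd_j$. If $q(y_{j+1})\le-\delta$, return $y_{j+1}$.

**c.** Return $p=\sum_jw_j(y_j-z_j)$, where $w_j=t_j^{-1}/\sum_it_i^{-1}$ and the sums run from $0$ to $3\ell-1$.

---

The algorithm is well defined for any value of $\hat\sigma$, because $P\succ0$ in outcome (b). It uses at most $3\ell$ solves with $P$, $O(\ell)$ products with $H(x_k)$ and $O(\ell n)$ other operations. The sums in Step c are accumulated during Step b.

**Proposition 4.1.** *Let $p_k$ be returned by Algorithm 4.1. Suppose that (A2) holds, that $\hat\sigma\ge\max\{\sigma_k,2L\}$, and that $\|H(x_k)-B\|\le\mu/2$. Then either $p_k$ satisfies (4.2), or $\|g(x_k+p_k)\|\le\epsilon$.*

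*Proof.* For $\|p\|\le R$ we have

$$m_k(p)-f(x_k)=q(p)-\tfrac\lambda2\|p\|^2+\tfrac{\sigma_k}3\|p\|^3\le q(p)-\tfrac\lambda6\|p\|^2 .$$

Hence (4.2) holds if $\|p\|=R$ and $q(p)\le0$. It also holds if $\|p\|\le R$ and $q(p)\le-\delta$, which covers a return at Step b.3.

Since $\lambda\le\mu/4$, we have $\bar H\preceq B+\mu I$. At Step a this gives $p^T\bar Hp\le0$, so $q(p)\le0$ and (4.2) holds.

In Step b we use the standard conjugate gradient relations, which are valid as long as the preceding curvatures are positive:

$$r_j=g+\bar Hy_j,\qquad r_j^Td_j=-t_j,\qquad z_i^TPz_j=d_i^T\bar Hd_j=0\quad(i\neq j).$$

The iterates satisfy $\|y_j\|<R$ and $q(y_j)\le0$. At a return in Step b.2, $q$ decreases along the segment from $y_j$ to the returned point. So (4.2) holds again.

It remains to consider Steps b.1 and c. We show that in both cases

$$\|p_k\|\le2R,\qquad\|g+\bar Hp_k\|\le\lambda R.\tag{4.3}$$

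This is immediate at Step b.1. Suppose that Step c is reached. Conjugacy and $\bar H\preceq P$ give

$$d_j^T\bar Hd_j\le z_j^T\bar Hz_j\le z_j^TPz_j=t_j,$$

so $\alpha_j\ge1$. Since $q(y_{3\ell})=-\frac12\sum_j\alpha_jt_j>-\delta$, we obtain $\sum_jt_j<2\delta$.

Let $\bar z=\sum_jw_jz_j$. By orthogonality and the Cauchy–Schwarz inequality,

$$\mu\|\bar z\|^2\le\bar z^TP\bar z=\Big(\sum_jt_j^{-1}\Big)^{-1}\le\frac{\sum_jt_j}{(3\ell)^2}\le\frac{\lambda R^2}{27\ell^2}.$$

Thus $\|\bar z\|\le R/(5\ell^2)$, and $\|p_k\|\le2R$. Moreover,

$$g+\bar Hp_k=\sum_jw_jr_j-\bar H\bar z=(P-\bar H)\bar z,\qquad\|P-\bar H\|\le\tfrac72\mu=\tfrac72\ell^2\lambda .$$

This proves (4.3). Finally, (2.4) and (4.3) give

$$\|g(x_k+p_k)\|\le\lambda R+2\lambda R+2LR^2\le4\hat\sigma R^2=\epsilon.\qquad\square$$

## 5. An ARC algorithm with early stopping and its worst-case complexity

The algorithm first tries an arbitrary iterative solver, for instance the nonmonotone gradient method with early stopping used in [2]. Algorithm 4.1 is called only if that attempt fails. The preconditioner is tied to a reference point $\bar x$ and to an upper estimate $\hat\sigma$ of the regularization parameters used so far.

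---

**Algorithm 5.1: $k$-th iteration of the proposed version of ARC**

Given $\epsilon>0$, $M$, $\sigma_0>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_0\le1<\gamma_1\le\gamma_2$. Initially $\hat\sigma=\sigma_0$, and the method stops at once if $\|g(x_0)\|\le\epsilon$.

**0.** Double $\hat\sigma$ until $\hat\sigma\ge\sigma_k$, and define (4.1). Set $\bar x=x_k$ and discard the preconditioner if one of the following holds: $k=0$; $\hat\sigma$ has just changed; the steps accepted since $\bar x$ was last set have total length greater than $\ell^2R$.

**1.** Optionally, apply any iterative method to $m_k$, with any stopping rule, using $O(\ell n/M)$ evaluations, $O(\ell n^2/M)$ other operations and $O(nM)$ storage. If its result $\tilde p$ satisfies (4.2) and $\rho_k(\tilde p)\ge\eta_1$, set $p_k=\tilde p$.

Otherwise compute $p_k$ by Algorithm 4.1. Before doing so, apply Proposition 3.4 to $B=H(\bar x)$ and $\mu$, unless its outcome is already stored.

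**2.** If $\|g(x_k+p_k)\|\le\epsilon$, stop and return $x_k+p_k$. Set $\rho_k=\rho_k(p_k)$ if $p_k$ satisfies (4.2), and $\rho_k=0$ otherwise.

**3.** Set $x_{k+1}=x_k+p_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

**4.** Choose

$$\sigma_{k+1}\in\begin{cases}[\gamma_0\sigma_k,\sigma_k]&\text{if }\rho_k\ge\eta_2,\\ [\sigma_k,\gamma_1\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k]&\text{otherwise.}\end{cases}$$

---

The factor $\gamma_0$ takes the place of the lower bound $\sigma_k\ge\sigma_{\min}$ assumed in [2]. To state the main result, put

$$\bar\sigma=2\max\{\sigma_0,2\gamma_2L\},\qquad \chi=\log(\bar\sigma/\sigma_0)\ge1,\qquad N=\chi+\Delta\sqrt{\bar\sigma}\,\epsilon^{-3/2}.$$

**Theorem 5.1.** *Assume (A1) and (A2), and let $1\le M\le n$ be an integer. In exact arithmetic, Algorithm 5.1 returns a point $x$ with $\|g(x)\|\le\epsilon$ after $O(N)$ iterations. With*

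$$\mathcal E=n\chi+nM^{-2/3}N,$$

*it uses $O(\mathcal E)$ evaluations, $O((n+M^2)\mathcal E)$ other operations and $O(nM)$ storage. Apart from the optional solver, there are $O(N)$ evaluations of $f$ and $g$. The constants depend only on $\eta_1,\gamma_0,\gamma_1,\gamma_2$ and on the budget in Step 1.*

*Proof.* We first bound the regularization parameter. Suppose that $\sigma_k\ge2L$ and that iteration $k$ does not stop. Summing (A2) over the steps accepted since $\bar x$ was set, we get from Step 0

$$\|H(x_k)-H(\bar x)\|\le L\ell^2R\le\tfrac12\hat\sigma\ell^2R=\mu/2 .$$

Thus $p_k$ satisfies (4.2), either by the test in Step 1 or by Proposition 4.1. By (2.3), $\rho_k\ge1$, and so $\sigma_{k+1}\le\sigma_k$. It follows that $\sigma_k\le\max\{\sigma_0,2\gamma_2L\}$ for all $k$. Therefore $\hat\sigma\le\bar\sigma$, and $R\ge R_*=\sqrt{\epsilon/(4\bar\sigma)}$ throughout.

Next consider any finite number of completed iterations, of which $S$ accept the step and $U$ reject it. An accepted step reduces $f$ by at least $\eta_1\epsilon\max\{R_*,\|p_k\|\}/24$. Hence

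$$\sum_{k\text{ accepted}}\max\{R_*,\|p_k\|\}\le\frac{24\Delta}{\eta_1\epsilon}=\bar SR_*,\qquad \bar S=\frac{48\,\Delta\sqrt{\bar\sigma}}{\eta_1\epsilon^{3/2}}.\tag{5.1}$$

In particular $S\le\bar S$. Step 4 gives $\sigma_0\gamma_0^S\gamma_1^U\le\bar\sigma$, so

$$U\le\frac{\chi+\bar S\log(1/\gamma_0)}{\log\gamma_1}.$$

The algorithm therefore stops after $O(N)$ iterations.

We now count the constructions of the preconditioner. There is at most one for each reset of $\bar x$. At most $\chi$ resets are caused by a change of $\hat\sigma$. Each reset caused by the length test accounts for a separate portion of the path, of length greater than $\ell^2R_*$. By (5.1), there are at most

$$1+\chi+\bar S/\ell^2=O(\chi+M^{-2/3}N)$$

constructions. Each costs at most $6n$ evaluations and $O(n(n+M^2))$ other operations, by Proposition 3.4.

The remaining work in an iteration consists of the optional solver, at most $3\ell$ solves with $P$, $O(\ell)$ evaluations and $O(\ell n)$ operations. By Proposition 3.4, this amounts to $O(\ell n/M)$ evaluations and $O((n+M^2)\ell n/M)$ other operations. Since $\ell/M\le2M^{-2/3}$, summing over the iterations gives the stated totals. The storage bound follows from Proposition 3.4, and each iteration evaluates $f$ and $g$ only $O(1)$ times outside the optional solver. □

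Balancing the cost of an evaluation against $M^2$ gives (1.2).

**Corollary 5.2.** *Assume (A1) and (A2), and suppose that an evaluation costs at most $T$ operations, with $n\le T\le n^2$. With $M=\lfloor\sqrt T\rfloor$, Algorithm 5.1 finds $x$ with $\|g(x)\|\le\epsilon$ in $O(N)$ iterations and*

$$O\big(nT\chi+nT^{2/3}N\big)$$

*exact operations, including those spent on evaluations. The storage is $O(n\sqrt T)$. In particular, for $T=O(n)$ and $\sigma_0$ of the order of $L$, the total is*

$$O\big(n^2+n^{5/3}\Delta\sqrt L\,\epsilon^{-3/2}\big).$$

*Proof.* We have $n+M^2\le2T$ and $M\ge\sqrt T/2$. By Theorem 5.1, the total is $O(T\mathcal E)=O(nT\chi+nT^{2/3}N)$. In the last case $\chi=O(1)$ and $\bar\sigma=O(L)$. □

The exact Hessian may be replaced by symmetric matrices $B_k$ that satisfy hypothesis (iv) of [2], namely $\|(H(x_k)-B_k)p_k\|\le C\|p_k\|^2$, provided that also $\|B_{k+1}-B_k\|\le L\|x_{k+1}-x_k\|$. Indeed, (2.3), (2.4) and the bound on the change of the matrix since the last reset then hold with $L+3C$ in place of $L$. The proofs use nothing else about the Hessian.

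## 6. Comparison with earlier bounds

The lazy method of [6], with a new Hessian every $h$ steps, takes on the order of $h^{1/3}\epsilon^{-3/2}$ steps. Each step is charged $T+n^2$ operations. In the matrix-free setting each Hessian costs $nT$ operations, even before it is factorized. The coefficient of $\epsilon^{-3/2}$ in this estimate is thus at least

$$h^{1/3}n^2+h^{-2/3}nT\ \ge\ n^{5/3}T^{1/3},$$

by the weighted arithmetic-geometric mean inequality. The table lists the coefficients for $n\le T\le n^2$, with $\Delta$ and $L$ fixed. It compares upper estimates and does not assert lower bounds for the methods.

| Method | General $T$ | $T=O(n)$ |
|---|---|---|
| Early stopping ARC [2] | no bound given | no bound given |
| Newton-CG [7, 17], bound free of $\mathcal K$ | $nT$ | $n^2$ |
| Lazy Hessians [6] | at least $n^{5/3}T^{1/3}$ | at least $n^2$ |
| Algorithm 5.1 | $nT^{2/3}$ | $n^{5/3}$ |

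The initial cost $nT$ is absorbed once $N\ge\chi T^{1/3}$. If the gradient is $\mathcal K$-Lipschitz, the method of [12] costs $O(T\Delta\mathcal K^{1/2}L^{1/4}\epsilon^{-7/4})$ operations. The leading term of our bound is smaller when $\mathcal K/\sqrt{L\epsilon}$ exceeds a constant times $n^2T^{-2/3}$, which is $n^{4/3}$ for linear-cost evaluations. Interleaving the operations of the two methods attains the better bound up to a factor of two. For special patterns, such as banded Hessians, direct factorization remains cheaper.

Our estimates count exact operations. The scaling in (3.1) has an extremely large dynamic range, and block Krylov matrices are badly conditioned; see [16] for the precision that such methods require. We therefore claim neither a bit complexity bound nor stability in floating point, and we report no numerical experiments. We also do not know whether the exponent $5/3$ is optimal.
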